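# Contextual Optimization With Few Parameters: Optimal Rates for Decision Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated Learning and Optimization (ILO) is preferred to Sequential Learning and Optimization (SLO) when the cost model is too small to be correct. We determine how much regret a model with $m$ parameters must incur, and how much ILO gains over SLO. Let the feasible set be a fixed polytope and let contexts have a density bounded above and below on $[0,1]^k$, $k\ge2$. Let costs be bounded, with an $s$-Hölder mean satisfying the margin condition with exponent one. The best linear hypothesis class of dimension $m$, fixed in advance, has worst-case regret of order $m^{-2s/(k-\min(s,1))}$. An explicit class attains this rate, and no class of VC dimension $m$ improves on it. Least squares cannot beat $m^{-2s/k}$ with any features, and no training method can beat it with polynomial or uniform spline features. The optimal rate is reached from polynomially many samples by one linear program, applied to the observed costs if they are deterministic and to denoised costs otherwise. For $s\le1$ we obtain the sharp rates for every margin exponent in $(0,1]$.

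## 1 Introduction

In contextual optimization, a decision maker observes a context $x$, predicts a cost vector $\hat c(x)$, and minimizes $\hat c(x)^\top w$ over a feasible set $W$. A routing service, for instance, predicts travel times and returns the shortest predicted path. The predictor comes from a hypothesis class $\mathcal H$. SLO fits it by prediction error, and ILO fits it by the cost of the resulting decisions.

If $\mathcal H$ contains the true mean cost, SLO converges faster (Hu et al., 2022). The case for ILO therefore rests on misspecification. Bennouna et al. (2025) observe that what matters is the *decision misspecification gap* $\gamma_{\rm dec}(\mathcal H)$, the regret of the best member of $\mathcal H$. They propose a surrogate loss, CILO, designed to find that member.

This leaves open what the best member is worth. How small can $\gamma_{\rm dec}(\mathcal H)$ be with $m$ parameters? Known examples in which ILO wins use one particular class, so they do not rule out that SLO with better features of the same size does equally well. We show that it cannot. The advantage of ILO is polynomial in $m$, and a linear program realizes it. It also depends on the features: with the usual ones, the worst-case rate does not improve at all. Appendix A.1 discusses earlier work.

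### 1.1 Problem setup

Let $(x,c)\sim P$, with $x\in[0,1]^k$, $k\ge2$, and $c\in\mathbb R^d$. Write $\mu(x)=\mathbb E(c\mid x)$. Costs are *deterministic* if $c=\mu(x)$. Let $W^\star(g)=\arg\min_{w\in W}g^\top w$. Following Bennouna et al. (2025), we resolve ties pessimistically:

$$
\operatorname{reg}(g,y)=\max_{w\in W^\star(g)}y^\top w-\min_{w\in W}y^\top w,\qquad
R_P(\hat c)=\mathbb E\operatorname{reg}(\hat c(x),\mu(x)),\qquad
\gamma_{\rm dec}(\mathcal H)=\inf_{\hat c\in\mathcal H}R_P(\hat c).
$$

A *linear class of dimension $m$* has the form $\{x\mapsto\Phi(x)\theta:\theta\in\mathbb R^m\}$. It may be random, but it is chosen before any data are seen.

Unless stated otherwise, $W$ is a polytope with at least two vertices and diameter $D$. For $y\in\mathbb R^d$, let $\Delta(y)$ be the difference between the two lowest vertex costs $y^\top v$. It is zero if they tie.

**Assumption 1.** For some $s>0$, $\alpha\in(0,1]$ and $L\ge1$:

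1. The density of $x$ lies in $[1/L,L]$, and $\|c\|\le L$.
2. The partial derivatives of $\mu$ of order at most $\lceil s\rceil-1$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.
3. For all $u>0$, $\operatorname{vol}\{x:\Delta(\mu(x))\le u\}\le Lu^\alpha$.

Condition 3 is the margin condition of Hu et al. (2022), with exact ties excluded. The generic case is $\alpha=1$, which holds when differences of vertex costs cross zero with nonzero gradient. Let $\mathcal P$ be the set of distributions satisfying Assumption 1, and put

$$r=s(1+\alpha),\qquad a=\alpha\min(s,1).$$

Our upper bounds hold for all $s$ and $\alpha$. Our lower bounds hold in the **sharp range**: $\alpha=1$ or $s\le1$, with $L$ above a threshold depending on $W,k,s,\alpha$. The symbols $\lesssim,\gtrsim,\asymp$ and the constants $C,C_1,C_2,c_0$ depend only on $W,k,s,\alpha,L$ and the degree $p$ introduced below.

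### 1.2 Our contribution

In the sharp range, we determine the best worst-case regret over $\mathcal P$ with $m$ parameters and unlimited data:

| Features | Training | Best worst-case regret |
|---|---|---|
| Any | Any | $\asymp m^{-r/(k-a)}$ |
| Ours | SPO+, after denoising if costs are noisy | $\asymp m^{-r/(k-a)}$ |
| Any | Least squares | $\asymp m^{-r/k}$ |
| Polynomials or uniform splines | Any | $\gtrsim m^{-r/k}$ |

For $\alpha=1$ and $s\ge1$, ILO thus removes exactly one context dimension from the rate.

The starting point is a fixed linear class with $O(S)$ parameters that imitates every dyadic model tree with $S$ nodes, up to a positive rescaling (**Theorem 2**). It gives the optimal rate (**Theorem 3**). The gain is lost with sequential training, with standard features, or when $W$ is a ball (**Theorem 4**). A linear program attains the optimal rate (**Theorem 5**) and, up to a logarithm, the optimal dependence on the sample size (**Theorem 6**).

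Section 2 constructs the classes, Section 3 states the guarantees, and Section 4 lists their limitations.

## 2 Our approach

The optimal decision changes only where $\Delta(\mu(x))$ vanishes. An economical model should be accurate near that set and may be coarse elsewhere. A tree can achieve this by adapting its cells to the problem. A linear class must fix its features without knowing where the set lies, so it appears to need fine cells everywhere. We avoid this by letting all cells, at all scales, share the same parameters.

Let $Q_l(x)$ be the dyadic cube of side $2^{-l}$ containing $x$. We call $l$ its level. Fix a degree $p$ and put $q=\binom{k+p}{k}$. Let $u_l(x)\in[0,1]^q$ list the monomials of degree at most $p$ in the coordinates of $x$, after $Q_l(x)$ is rescaled to the unit cube.

**Definition 1. (Tree model)** A *tree* is obtained from $[0,1]^k$ by repeatedly splitting a leaf into its $2^k$ dyadic children. Its *nodes* are the root and all cubes created. Let $l(x)$ be the level of the leaf containing $x$. A *tree model* equals $f(x)=F_Qu_{l(x)}(x)$ on each leaf $Q$, with $F_Q\in\mathbb R^{d\times q}$. We write $|f|$ for the largest absolute entry of these matrices.

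**Definition 2. (Interpolation class)** Fix $S\ge1$ and $\delta\in(0,1]$. Number the dyadic cubes of level less than $S$ by distinct integers $t_Q\in[1,N]$, where $N=2^{kS}$. Put $\varepsilon=\delta/(2dqSN^S)$. The class $\mathcal H_S$ consists of the predictors

$$\hat c(x)=\sum_{l=0}^{S-1}\varepsilon^l A\big(t_{Q_l(x)}\big)u_l(x),$$

where $A(t)$ is any $d\times q$ matrix of polynomials in $t$ of degree less than $S$.

This is a linear class with $m=dqS$ parameters. It does not depend on $W$ or $P$.

**Theorem 2.** *For every tree model $f$ with at most $S$ nodes, there is $\hat c\in\mathcal H_S$ such that*

$$\big\|\varepsilon^{-l(x)}\hat c(x)-f(x)\big\|\le\delta|f|\qquad\text{for all }x.$$

*Suppose also that $W$ is a polytope and $\delta$ is below a threshold depending only on $W$. Then every rule that assigns a vertex to each leaf of such a tree is exactly the decision rule of a member of $\mathcal H_S$.*

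The proof is in Appendix A.2. The factor $\varepsilon^{l(x)}$ ruins the prediction but has no effect on the decision. From now on we take $\delta=2^{-S}$ and $p\ge\lceil s\rceil-1$.

The constants in $\mathcal H_S$ have polynomially many digits, but they span extreme scales. Our rates do not rely on this. They also hold for a Gaussian random projection of an ordinary multiscale basis.

**Definition 3. (Gaussian class)** Draw independent vectors $z_Q\sim\mathcal N(0,I_S)$, one for each dyadic cube of level at most $\log_2S$. The class $\mathcal G_S$ consists of the predictors

$$\hat c(x)=\sum_{0\le l\le\log_2S}2^{-ls}\,\Theta\big(z_{Q_l(x)}\big)u_l(x),$$

where $\Theta:\mathbb R^S\to\mathbb R^{d\times q}$ is any linear map. Again $m=dqS$.

## 3 Technical approach and theoretical guarantees

### 3.1 The optimal decision misspecification gap

**Theorem 3.**

1. *For every $P\in\mathcal P$,*
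$$\gamma_{\rm dec}(\mathcal H_S)\lesssim m^{-r/(k-a)}\qquad\text{and}\qquad\mathbb E\,\gamma_{\rm dec}(\mathcal G_S)\lesssim m^{-r/(k-a)}.$$
2. *Assume the sharp range. Let $\mathcal H$ be any class such that, for each $e\in\mathbb R^d$, the sets $\{x:e^\top\hat c(x)>0\}$ with $\hat c\in\mathcal H$ have VC dimension at most $m$. Then some $P\in\mathcal P$ with deterministic costs has*
$$\gamma_{\rm dec}(\mathcal H)\gtrsim m^{-r/(k-a)}.$$
*If $\mathcal H$ is random, the same holds in expectation.*

Part 2 covers every linear class of dimension $m$, and also nonlinear classes of the same capacity. The single class $\mathcal H_S$ satisfies part 1 simultaneously for all polytopes in $\mathbb R^d$, all $s\le p+1$ and all $\alpha$. The proofs are in Appendices A.4 and A.6.

### 3.2 When the gain is lost

We describe SLO by the one property that the lower bound needs.

**Definition 4. (Shift equivariance)** A fitting rule maps a sample, or a distribution, to a member of $\mathcal H$. It is *shift-equivariant* if adding a constant vector $y$ to all costs adds to its output a function $g_y$ that does not depend on the costs. The function $g_y$ may depend on the contexts.

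Least squares is shift-equivariant for any features, also with a ridge penalty or context-dependent weights. If $\mathcal H$ contains the constants, so is minimization of any loss of the residuals $c-\hat c(x)$, with ties broken using the residuals. Examples are the absolute, Huber and quantile losses.

**Theorem 4.** *Let $\mathcal H$ be a linear class of dimension $m$, possibly tailored to $W$.*

1. *In the sharp range, every shift-equivariant rule has expected regret $\gtrsim m^{-r/k}$ on some $P\in\mathcal P$ with deterministic costs. This holds at every sample size, including the population limit. Least squares on piecewise polynomials attains this rate in the limit.*
2. *Suppose the restriction of $\mathcal H$ to each line parallel to the second coordinate axis has dimension at most $m_1$, where $m_1\ge1$. In the sharp range, some $P\in\mathcal P$ has $\gamma_{\rm dec}(\mathcal H)\gtrsim m_1^{-r}$.*
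3. *Let $W$ be the unit ball in $\mathbb R^d$, $d\ge2$. Replace the margin condition by $\|\mu(x)\|\ge1$, and let $L$ be large enough. Then the worst-case gap of $\mathcal H$ is $\gtrsim m^{-2s/k}$, and least squares on piecewise polynomials attains this rate in the limit.*

The proof is in Appendix A.6. Algebraic or trigonometric polynomials up to a given degree, and tensor-product splines on a uniform grid, have $m_1\lesssim m^{1/k}$. With these features, even an exact best-in-class predictor has no better worst-case rate than SLO.

### 3.3 Tractability

Finding the best member of an arbitrary linear class contains agnostic learning of halfspaces, which is NP-hard (Guruswami and Raghavendra, 2009). For our classes, a convex surrogate already reaches the optimal rate. We use the SPO+ loss of Elmachtoub and Grigas (2022),

$$\ell_+(g,y)=\max_{w\in W}(y-2g)^\top(w-w(y)),$$

where $w(y)$ is any vertex in $W^\star(y)$. Minimizing its empirical average over a linear class is a linear program.

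**Theorem 5.** *Let $P\in\mathcal P$, let $\mathcal H$ be $\mathcal H_S$ or $\mathcal G_S$, and take $n\ge2$ independent samples from $P$.*

1. *If costs are deterministic, any empirical SPO+ minimizer $\hat c\in\mathcal H$ satisfies*
$$\mathbb E R_P(\hat c)\lesssim m^{-r/(k-a)}+\frac{m\log n}{n}.$$
2. *For general costs, first fit the piecewise polynomial regression $\tilde\mu$ of Lemma 3, with cells of side $\asymp(\log n/n)^{1/(2s+k)}$. Then draw $(mn)^2$ uniform contexts, label them by $\tilde\mu$, and minimize SPO+ over $\mathcal H$ on these data. Any minimizer satisfies*
$$\mathbb E R_P(\hat c)\lesssim m^{-r/(k-a)}+\Big(\frac{\log n}{n}\Big)^{r/(2s+k)}.$$

The proof is in Appendix A.7. With deterministic costs and the class $\mathcal H_S$, the method is unmodified SPO+. It needs no knowledge of $\alpha$, and only an upper bound on $s$.

### 3.4 Generalization performance

**Theorem 6.**

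1. *In the sharp range, every learning method has expected regret $\gtrsim n^{-r/(2s+k)}$ on some $P\in\mathcal P$.*
2. *Let $s\le1$ and $m\asymp(n/\log n)^{(k-a)/(2s+k)}$. Minimize the empirical decision cost over $\mathcal H_S$, breaking ties between vertices by a fixed order. For every $P\in\mathcal P$, the resulting policy has expected regret $\lesssim(\log n/n)^{r/(2s+k)}$.*

The proof is in Appendix A.8. In the sharp range, Theorems 3–6 and Lemma 3 give the minimax regret for every $m$ and $n$, up to a logarithm in the second term:

$$\text{ILO: }\ m^{-r/(k-a)}+n^{-r/(2s+k)},\qquad\qquad\text{SLO: }\ m^{-r/k}+n^{-r/(2s+k)}.$$

Up to logarithms, ILO reaches the statistical limit with $n^{(k-a)/(2s+k)}$ parameters, whereas SLO needs $n^{k/(2s+k)}$.

Part 2 bears on the comparison of Hu et al. (2022). For a fixed well-specified class, they obtain the rate $n^{-(1+\alpha)/(2+\alpha)}$ for direct minimization of decision cost and the faster rate $n^{-(1+\alpha)/2}$ for SLO. For $s\le1$, the smaller class that ILO can afford offsets this disadvantage exactly, up to logarithms.

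## 4 Limitations

We do not determine the optimal exponent when $s>1$ and $\alpha<1$, where we prove only upper bounds. Our constants depend on $W$ and $k$, and the gain in the exponent shrinks as $k$ grows. With noisy costs, Theorem 5 uses a larger auxiliary model during training, although its output has $m$ parameters. The results are worst-case rates, and we report no experiments.

## A Appendix

### A.1 Previous approaches

**Comparing ILO and SLO.** Hu et al. (2022) and Elmachtoub et al. (2023, 2025) compare the two approaches for a given class. Huang and Gupta (2024) and Bennouna et al. (2025) seek the best member of a given misspecified class. Ye et al. (2026) save parameters by restricting costs to a decision-relevant subspace of $\mathbb R^d$. Wang and Chen (2026) observe experimentally that the advantage of ILO shrinks as the predictor grows. To our knowledge, neither the optimal dependence of $\gamma_{\rm dec}$ on $m$ nor a separation valid for all features was known.

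**Nonparametric classification.** Refining a partition only near the decision boundary is a known idea (Scott and Nowak, 2006; Binev et al., 2014). The exponent $k-a$ appears in active learning (Minsker, 2012; Locatelli et al., 2017). The exponent $k-1$ is classical when the boundary is known to be a smooth graph (Mammen and Tsybakov, 1999). The sample rate in Theorem 6 and the proof of its first part follow Audibert and Tsybakov (2007). What is new here is that a fixed linear class matches adaptive partitions with no loss in order, that SPO+ finds a suitable member, and that no shift-equivariant rule can.

**Linear representations.** Polynomial interpolation of sparse sign patterns goes back to Alon et al. (1985), and geometrically decreasing weights are the standard way to encode priorities in a halfspace. Kamath et al. (2020) study the dimension needed for approximate classification. Our analysis of $\mathcal G_S$ uses ideas from Kashin (1977) and from the dual certificates of Candès and Tao (2005). Counting sign patterns to bound approximation error follows Maiorov and Ratsaby (1999).

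### A.2 Proof of Theorem 2

*Proof.* A tree with at most $S$ nodes has depth less than $S$, so each of its nodes has a number $t_Q$. By Lagrange interpolation, choose $A$ with $A(t_Q)=0$ at internal nodes and $A(t_Q)=F_Q$ at leaves.

The interpolation points are distinct integers in $[1,N]$. Each Lagrange basis polynomial is therefore bounded by $N^{S-1}$ on $[1,N]$. Hence $\|A(t)u\|\le dqSN^S|f|$ for all $t\in[1,N]$ and $u\in[0,1]^q$.

In the sum defining $\hat c(x)$, the terms with $l<l(x)$ vanish, and the term $l=l(x)$ equals $\varepsilon^{l(x)}f(x)$. The remaining terms have total norm at most

$$2\varepsilon^{l(x)+1}dqSN^S|f|=\varepsilon^{l(x)}\delta|f|.$$

For the second claim, choose for each vertex $v$ a unit vector $y_v$ with $W^\star(y_v)=\{v\}$. This equality persists on a ball around $y_v$ whose radius depends only on $W$. Apply the first claim with $f=y_v$ on the leaves assigned to $v$. □

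### A.3 Elementary bounds on the regret

**Lemma 1.** *For $g,y,y'\in\mathbb R^d$:*

1. *$|\Delta(y)-\Delta(y')|\le2D\|y-y'\|$, and $\operatorname{reg}(g,y)\le D\|g-y\|\,\mathbb 1\{\Delta(y)\le D\|g-y\|\}$.*
2. *$\operatorname{reg}(g,y)\le\ell_+(g,y)\le(2D\|g-y\|-\Delta(y))_+$. If $\Delta(y)\ge2D\|g-y\|$, then $\ell_+(\lambda g,y)=0$ for all $\lambda\ge1$.*
3. *If $\|y-y'\|\le\rho$, then $\operatorname{reg}(g,y)\le2\operatorname{reg}(g,y')+2D\rho\,\mathbb 1\{\Delta(y)\le2D\rho\}$.*

*Proof.* Translate $W$ so that it contains $0$. Each order statistic of the vertex costs is then $D$-Lipschitz in $y$, which gives the first claim.

Let $v\in W^\star(g)$ be a vertex attaining $z=\operatorname{reg}(g,y)$. Since $g^\top(v-w(y))\le0$, we have $z\le D\|g-y\|$ and $z\le\ell_+(g,y)$. Also, $z>0$ implies $z\ge\Delta(y)$. This proves part 1 and the first inequality of part 2.

For a vertex $v'\ne w(y)$, put $\Delta'=y^\top(v'-w(y))\ge\Delta(y)$. Then

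$$(y-2\lambda g)^\top(v'-w(y))\le\Delta'-2\lambda(\Delta'-D\|g-y\|).$$

Taking $\lambda=1$ gives the second inequality of part 2. If $\Delta(y)\ge2D\|g-y\|$, the right side is at most $(1-\lambda)\Delta'\le0$.

Finally, $\operatorname{reg}(g,y')\ge z-D\rho$. If $z\ge2D\rho$, this gives $z\le2\operatorname{reg}(g,y')$. Otherwise either $z=0$ or $\Delta(y)\le z<2D\rho$. □

### A.4 Proof of the upper bounds in Theorem 3

The upper bounds follow from the next lemma with $\tilde\mu=\mu$, Lemma 1, and the bound on the density.

**Lemma 2.** *Let $P\in\mathcal P$, and let $\tilde\mu$ be a fixed function with $\sup_x\|\tilde\mu(x)-\mu(x)\|\le\rho\le1$. Let $\mathcal H$ be $\mathcal H_S$ or $\mathcal G_S$. There is $c^\circ\in\mathcal H$ such that*

$$\mathbb E\int\ell_+(c^\circ(x),\tilde\mu(x))\,dx\lesssim m^{-r/(k-a)}+\rho^{1+\alpha},$$

*where the expectation is over $\mathcal H$.*

*Proof.* Write $\Delta(x)$ for $\Delta(\mu(x))$. Let $U\ge1$ be a large constant, chosen below.

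**Step 1: the tree.** Fix $J\ge0$. Starting from the root, split a cube $Q$ of level $l<J$ whenever $\inf_Q\Delta<U(J-l)2^{-ls}$. Call the resulting tree $T$. Every $x$ satisfies

$$\Delta(x)\ge U(J-l(x))\,2^{-l(x)s}.\tag{1}$$

By Lemma 1, $\Delta$ is Hölder with exponent $\min(s,1)$. So $\Delta\le CU(J-l)2^{-l\min(s,1)}$ throughout each split cube of level $l$. By the margin condition, there are at most $CU^\alpha(J-l)^\alpha2^{l(k-a)}$ such cubes. Since $k-a\ge1$, summing over $l$ gives

$$|T|\le C_2\,2^{J(k-a)},$$

where $C_2\ge1$ depends on $U$.

Take the largest $J\ge0$ with $C_22^{J(k-a)}\le S/4$ and $2^{-Js}\ge\rho$. If there is none, $S$ is bounded and $c^\circ=0$ suffices. Otherwise $J\le\log_2S$, and maximality gives

$$2^{-Jr}\lesssim m^{-r/(k-a)}+\rho^{1+\alpha}.$$

It remains to prove the bound $C2^{-Jr}$. For a cube $Q$ of level $l$, let $\mu_Q$ be the Taylor polynomial of $\mu$ of degree $\lceil s\rceil-1$ at the center of $Q$. Then $\|\mu-\mu_Q\|\le C2^{-ls}$ on $Q$.

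**Step 2: the class $\mathcal H_S$.** Let $f=\mu_Q$ on each leaf $Q$, so that $|f|\le C$. Apply Theorem 2 and multiply the resulting predictor by $\varepsilon^{-J}$. This gives

$$c^\circ(x)=\varepsilon^{l(x)-J}g(x),\qquad\|g(x)-\tilde\mu(x)\|\le C_12^{-l(x)s}.$$

Here we used $\rho\le2^{-Js}$ and $2^{-S}\le2^{-2^J}\lesssim2^{-Js}$. The constant $C_1$ does not depend on $U$.

Take $U\ge2D(C_1+1)$. If $l(x)<J$, then (1) and Lemma 1 give

$$\Delta(\tilde\mu(x))\ge\Delta(x)-2D\rho\ge2D\|g(x)-\tilde\mu(x)\|.$$

Since $\varepsilon^{l(x)-J}\ge1$, the loss at $x$ is zero. If $l(x)=J$, then $c^\circ(x)=g(x)$, and the loss is at most $C2^{-Js}\mathbb 1\{\Delta(x)\le C2^{-Js}\}$. The margin condition bounds its integral by $C2^{-Jr}$.

**Step 3: the class $\mathcal G_S$.** For a node $Q\in T$ of level $l$, write

$$\mu_Q-\mu_{\operatorname{parent}(Q)}=2^{-ls}A_Qu_l\quad\text{on }Q,$$

taking the parent term to be zero at the root. Norms on polynomials of degree at most $p$ are equivalent, so $\|A_Q\|_F\le C$.

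Let $Z$ be the $|T|\times S$ matrix with rows $z_Q$, $Q\in T$. Its smallest singular value is below $\sqrt S-\sqrt{|T|}-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). So it is at least $\sqrt S/4$, except on an event of probability at most $e^{-S/32}$. On that event take $c^\circ=0$, which contributes $Ce^{-S/32}\lesssim2^{-Jr}$.

Otherwise, let $\Theta$ be the minimum-norm solution of $\Theta(z_Q)=A_Q$ for all $Q\in T$. Then $\|\Theta\|_F\le C\sqrt{|T|/S}\le C$. Let $c^\circ$ be the corresponding predictor.

Fix $x$ in a leaf $Q$ of level $l$, and put $h_l=2^{-ls}$. The terms of $c^\circ(x)$ up to level $l$ telescope to $\mu_Q(x)$. The deeper terms involve vectors $z_{Q'}$ independent of $Z$. Given $Z$, their sum is a centered Gaussian vector with second moment at most $Ch_l^2$. Hence

$$X=2D\|c^\circ(x)-\tilde\mu(x)\|+2D\rho$$

satisfies $\mathbb P(X>th_l\mid Z)\le Ce^{-c_0t}$, with constants independent of $U$. By Lemma 1 and (1),

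$$
\mathbb E\big[\ell_+(c^\circ(x),\tilde\mu(x))\mid Z\big]
\le\mathbb E\big[(X-\Delta(x))_+\mid Z\big]
\lesssim h_le^{-c_0\Delta(x)/h_l}
\le h_l\,e^{-c_0U(J-l)/2}\,e^{-c_0\Delta(x)/(2h_l)}.
$$

The margin condition gives $\int e^{-c_0\Delta(x)/(2h_l)}dx\lesssim h_l^\alpha$. The total is therefore at most

$$C\sum_{l\le J}2^{-lr}e^{-c_0U(J-l)/2}\lesssim2^{-Jr},$$

provided $c_0U/2\ge(r+1)\log2$. □

### A.5 Piecewise polynomial regression and hard instances

**Lemma 3.** *Suppose conditions 1 and 2 of Assumption 1 hold. Partition $[0,1]^k$ into cubes of side $b$, with $nb^k\ge C\log n$. Let $\tilde\mu$ be the least squares fit of degree $\lceil s\rceil-1$ on each cube. With probability at least $1-1/n$,*

$$\sup_x\|\tilde\mu(x)-\mu(x)\|\lesssim b^s+\sqrt{\frac{\log n}{nb^k}}.$$

*The population fit has error $\lesssim b^s$.*

*Proof.* This is a standard argument. In local monomials, the Gram matrix of a cube is a sum of independent, bounded, positive semidefinite matrices. The eigenvalues of its mean are $\asymp nb^k$. By the matrix Chernoff bound (Tropp, 2012), its eigenvalues are within a factor of two of that range, except with probability $Ce^{-c_0nb^k}$. In particular, the cube then contains $\lesssim nb^k$ samples.

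Condition on contexts for which this holds in every cube. The Taylor remainder changes the fitted coefficients by $O(b^s)$. By Hoeffding's inequality and a union bound over at most $n$ cubes, the noise changes them by $O(\sqrt{\log n/(nb^k)})$. For the population fit, use the exact Gram matrix. □

This fit has $\asymp b^{-k}$ parameters. Under the margin condition, Lemma 1 turns a uniform error $\rho$ into regret $\lesssim\rho^{1+\alpha}$. Taking $b\asymp\max\{m^{-1/k},(\log n/n)^{1/(2s+k)}\}$ gives the upper bounds stated for least squares on polytopes.

We turn to the tools for the lower bounds.

**Lemma 4.** *Let $\mathcal B\subset\{\pm1\}^M$ have VC dimension at most $m+1$, where $M\ge250(m+1)$. A uniform $\sigma\in\{\pm1\}^M$ has expected Hamming distance at least $M/8$ from $\mathcal B$.*

*Proof.* Sauer's lemma gives $|\mathcal B|\le(eM/(m+1))^{m+1}\le e^{M/32}$. By Hoeffding's inequality, each element of $\mathcal B$ is within distance $M/4$ of $\sigma$ with probability at most $e^{-M/8}$. So the distance exceeds $M/4$ with probability at least $1/2$. □

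**Reduction to one edge.** Fix an edge $[v_+,v_-]$ of $W$, of length $\ell$, and put $e=(v_--v_+)/\ell$. Choose $\nu\perp e$ such that $\nu^\top(v-v_+)\ge4D$ for every other vertex $v$. This is possible because the edge is a face of $W$.

For $|y|\le2$, we have $\Delta(\nu+ye)=\ell|y|$. The optimal vertex is $v_+$ if $y>0$ and $v_-$ if $y<0$. Let $\operatorname{sgn}z$ be $+1$ for $z>0$ and $-1$ otherwise. Then, for every $g$,

$$\operatorname{reg}(g,\nu+ye)\ge\ell|y|\,\mathbb 1\{\operatorname{sgn}(e^\top g)\ne\operatorname{sgn}y\}.\tag{2}$$

Indeed, if $y\ne0$ and the signs differ, the optimal vertex is not the unique minimizer of $g^\top w$.

**Lemma 5.** *Assume the sharp range, and let $1/h$ be a large enough integer. There exist a collection $\mathcal Q$ of grid cubes of side $h$, functions $f_\sigma$ indexed by $\sigma\in\{\pm1\}^{\mathcal Q}$, and a probability measure $\tau$ on $[0,1]$, with the following properties.*

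1. *For all $\sigma$ and all $t\in\operatorname{supp}\tau$, we have $|f_\sigma-t|\le2$. The distribution $P_{\sigma,t}$ with uniform contexts and $c=\nu+(f_\sigma(x)-t)e$ belongs to $\mathcal P$. Changing $\sigma_Q$ changes $f_\sigma$ only on $Q$, and by at most $h^s$.*
2. *We have $|\mathcal Q|\gtrsim h^{-k}$. There are sets $E_Q\subset Q\times[0,1]$, $Q\in\mathcal Q$, of equal $\operatorname{vol}\otimes\tau$ measure and total measure $\gtrsim h^{s\alpha}$. On $E_Q$, $\sigma_Q(f_\sigma(x)-t)\gtrsim h^s$.*
3. *There are $t_0\in\operatorname{supp}\tau$ and $\mathcal Q_0\subset\mathcal Q$ with $|\mathcal Q_0|\gtrsim h^{a-k}$, consisting of complete rows parallel to the second axis. There are sets $E'_Q\subset Q$, $Q\in\mathcal Q_0$, placed identically within their cubes and of total volume $\gtrsim h^{s\alpha}$. On $E'_Q$, $\sigma_Q(f_\sigma(x)-t_0)\gtrsim h^s$.*

*Proof.* For a function $\varphi$ on the unit cube, let $\varphi_Q$ be its copy on $Q$, extended by zero. The *core* of $Q$ is the concentric cube of side $h/2$.

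**Case $s>1$, $\alpha=1$.** Let $\varphi$ be smooth, with values in $[0,1]$, supported inside the open unit cube, and equal to one on its core. Choose $\kappa\in(0,1/2]$ with $\kappa\|\nabla\varphi\|_\infty\le1/2$. Let $\mathcal Q$ contain all grid cubes, let $\tau$ be uniform, and put

$$f_\sigma(x)=x_1+\kappa h^s\sum_Q\sigma_Q\varphi_Q(x).$$

The Hölder norm of $f_\sigma$ is bounded independently of $h$. Since $\partial_1f_\sigma\ge1/2$, we have $\operatorname{vol}\{|f_\sigma-t|\le u\}\le4u$. This proves part 1.

Let $E_Q$ consist of the pairs $(x,t)$ with $x$ in the core of $Q$ and $|t-x_1|\le\kappa h^s/2$. It has measure $(h/2)^k\kappa h^s$, and $\sigma_Q(f_\sigma-t)\ge\kappa h^s/2$ on it. This proves part 2.

For part 3, take $t_0=h/2$, let $\mathcal Q_0$ be the $h^{1-k}$ cubes with $x_1\le h$, and let $E'_Q=\{x:(x,t_0)\in E_Q\}$. Each of these sets has volume $(h/2)^{k-1}\kappa h^s$.

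**Case $s\le1$.** Put $\omega=h\lceil h^{s\alpha-1}\rceil$, so that $h^{s\alpha}\le\omega\le2h^{s\alpha}$. Define *plateaus*

$$I_i=[2i\omega,(2i+1)\omega],\qquad0\le i<\lfloor1/(2\omega)\rfloor.$$

Let $B$ be the continuous function that equals $i\omega$ on $I_i$ and has slope one elsewhere. Let $\mathcal Q$ be the grid cubes lying over the plateaus, and let $\tau$ be uniform on the heights $i\omega$. Let $\varphi$ be the distance to the boundary of the unit cube, and put

$$f_\sigma(x)=B(x_1)+h^s\sum_{Q\in\mathcal Q}\sigma_Q\varphi_Q(x).$$

The second term is bounded by $h^s/2$ and is $h^{s-1}$-Lipschitz. It is therefore $s$-Hölder with constant one.

To check the margin condition, fix $t=i\omega$. Over $I_i$, the set $\{|f_\sigma-t|\le u\}$ has volume at most

$$\omega\min(1,2ku/h^s)\le4ku^\alpha.$$

Over any other plateau, $|B-t|\ge\omega\ge h^s$. Off the plateaus, $f_\sigma=B$. So outside $I_i$,

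$$|f_\sigma(x)-t|\ge|B(x_1)-t|/2\ge\operatorname{dist}(x_1,I_i)/4.$$

This region contributes volume at most $\min(1,8u)\le8u^\alpha$, which proves part 1.

For a cube $Q$ over $I_i$, let $E_Q$ be its core times $\{i\omega\}$. There $\sigma_Q(f_\sigma-t)\ge h^s/4$, and the total measure of these sets is $\asymp\omega$. For part 3, take $t_0=0$ and the cores of the $\omega h^{-k}$ cubes over $I_0$. □

### A.6 Proof of the lower bound in Theorem 3 and of Theorem 4

In each argument, $\sigma$ is uniform and we draw one test point per cube, independently of $\sigma$. A *mismatch* at $Q$ means that $\operatorname{sgn}(e^\top\hat c)\ne\sigma_Q$ at its test point. Suppose the expected fraction of mismatches is at least $1/8$. By (2) and Lemma 5, the average regret is then

$$\gtrsim h^s\cdot h^{s\alpha}=h^r.\tag{3}$$

*Proof of Theorem 3, part 2.* Use the instances $P_{\sigma,t_0}$, with $h\asymp m^{-1/(k-a)}$ so small that $|\mathcal Q_0|\ge250(m+1)$. Draw $x_Q$ uniformly from $E'_Q$.

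Given these points, the vectors $(\operatorname{sgn}e^\top\hat c(x_Q))_{Q\in\mathcal Q_0}$ with $\hat c\in\mathcal H$ form a family of VC dimension at most $m$. This family does not depend on $\sigma$. By Lemma 4, every choice of $\hat c_\sigma\in\mathcal H$ has expected mismatch fraction at least $1/8$. So (3) bounds the average of $\gamma_{\rm dec}(\mathcal H)$ over $\sigma$ from below. The instances do not depend on $\mathcal H$, so we may also average over a random class. □

*Proof of Theorem 4, part 1.* Use $P_{\sigma,t}$ with $t\sim\tau$, and take $h\asymp m^{-1/k}$ so small that $|\mathcal Q|\ge250(m+1)$. Condition on the training contexts, whose law does not depend on $(\sigma,t)$.

Changing $t$ adds a constant vector to all costs. By shift equivariance, the output on $P_{\sigma,t}$ is

$$\Phi(x)\theta_\sigma+g_{-te}(x),$$

where $\theta_\sigma$ does not depend on $t$ and $g_{-te}$ does not depend on $\sigma$.

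Draw $(x_Q,t_Q)$ from $\operatorname{vol}\otimes\tau$ conditioned on $E_Q$. Given these pairs, the vector of signs produced by the rule belongs to

$$\Big\{\big(\operatorname{sgn}\big[e^\top\Phi(x_Q)\theta+e^\top g_{-t_Qe}(x_Q)\big]\big)_{Q\in\mathcal Q}:\theta\in\mathbb R^m\Big\}.$$

This family does not depend on $\sigma$ and has VC dimension at most $m+1$. Lemma 4 and (3) show that the regret averaged over $(\sigma,t)$ is $\gtrsim m^{-r/k}$. The matching upper bound follows from Lemma 3. □

*Proof of Theorem 4, part 2.* Use $P_{\sigma,t_0}$, with $h\asymp1/m_1$ and $1/h\ge250(m_1+1)$. Draw one uniform point from one of the sets $E'_Q$, and use its translates as the test points of all cubes in $\mathcal Q_0$.

The $1/h$ test points of a row lie on a line parallel to the second axis. Their sign patterns therefore have VC dimension at most $m_1$. Apply Lemma 4 to each row, and then (3). □

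*Proof of Theorem 4, part 3.* Let $e_1,e_2$ be coordinate vectors. Take uniform contexts and $c=e_1+y_\sigma(x)e_2$, where $y_\sigma=h^s\sum_Q\sigma_Q\varphi_Q$ uses the smooth bump on all grid cubes.

Suppose $\operatorname{sgn}g_2\ne\operatorname{sgn}y$. Then $W^\star(g)$ contains a point $w$ with $yw_2\ge0$, so for $|y|\le1$,

$$\operatorname{reg}(g,e_1+ye_2)\ge\sqrt{1+y^2}-1\ge y^2/3.$$

Take $h\asymp m^{-1/k}$ and apply Lemma 4 to uniform test points in the cores. The average regret is $\gtrsim h^{2s}$.

For the upper bound, the ball satisfies $\operatorname{reg}(g,y)\le2\|g-y\|^2/\|y\|$. Combine this with Lemma 3. □

### A.7 Proof of Theorem 5

We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). Let $\mathcal A$ be a class of sets with growth function $\Pi$, and put $V=\log(8\Pi(2n')/\eta)$. Let $\mathbb P_{n'}$ be the empirical measure of $n'$ independent draws from $\mathbb P$. With probability at least $1-\eta$, every $A\in\mathcal A$ satisfies

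$$\mathbb P(A)\le2\mathbb P_{n'}(A)+4V/n'\qquad\text{and}\qquad\mathbb P_{n'}(A)\le2\mathbb P(A)+4V/n'.\tag{4}$$

*Proof.* Put $\psi_{\hat c}(x)=\operatorname{reg}(\hat c(x),\mu(x))$, which lies in $[0,DL]$. On $n'$ given contexts, its values are determined by the signs of the linear forms $\theta\mapsto(v-v')^\top\Phi(x_i)\theta$, over all pairs of vertices $v,v'$. Any $M$ linear forms on $\mathbb R^m$ have at most $(2M+1)^m$ sign patterns, counting zero as a sign. So the sets $\{\psi_{\hat c}>u\}$, with $\hat c\in\mathcal H$ and $u\ge0$, satisfy $\log\Pi(2n')\lesssim m\log n'$.

Apply (4) with $\eta=1/n'$ and integrate over $u$. With probability at least $1-1/n'$, every $\hat c\in\mathcal H$ satisfies

$$\mathbb P\psi_{\hat c}\le2\mathbb P_{n'}\psi_{\hat c}+C\,\frac{m\log n'}{n'}.\tag{5}$$

In part 1, take $\tilde\mu=\mu$, $\rho=0$ and $n'=n$, and let $\mathbb P$ be the law of $x$.

In part 2, take $n'=(mn)^2$ and let $\mathbb P$ be uniform. Condition on $\tilde\mu$. Except with probability $1/n$, Lemma 3 bounds its error by $\rho\asymp(\log n/n)^{s/(2s+k)}$. We may assume that $n$ is large enough for Lemma 3 to apply and for $\rho\le1$, since otherwise the claim is trivial.

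Let $\hat c$ be the empirical minimizer and let $c^\circ$ be given by Lemma 2. Parts 2 and 3 of Lemma 1, and the optimality of $\hat c$, give

$$\mathbb P_{n'}\psi_{\hat c}\le2\,\mathbb P_{n'}\ell_+(c^\circ,\tilde\mu)+2D\rho\,\mathbb P_{n'}\{\Delta(\mu(x))\le2D\rho\}.$$

The predictor $c^\circ$ is independent of these $n'$ contexts. By Lemma 2 and the margin condition, the right side has expectation $\lesssim m^{-r/(k-a)}+\rho^{1+\alpha}$.

Insert this in (5), and use $R_P(\hat c)\le L\,\mathbb P\psi_{\hat c}$. The exceptional events contribute $O(1/n)$. In part 2, $m\log n'/n'\lesssim1/n$, and $1/n$ is dominated by $\rho^{1+\alpha}$ because $r<2s+k$. □

### A.8 Proof of Theorem 6

*Proof of part 1.* Add noise to $P_{\sigma,t_0}$ by setting $c=\nu+4Ye$, where $Y\in\{\pm1\}$ and $\mathbb E(Y\mid x)=(f_\sigma(x)-t_0)/4$. The mean cost is unchanged, and $|\mathbb E(Y\mid x)|\le1/2$.

Flipping one sign $\sigma_Q$ changes the law of the sample by at most $Cnh^{k+2s}$ in Kullback–Leibler divergence. Take $h\asymp n^{-1/(2s+k)}$ so small that the total variation distance is at most $1/2$.

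For each $x\in E'_Q$, the sign of $e^\top\hat c(x)$ is a test between the two values of $\sigma_Q$. It therefore errs with average probability at least $1/4$. The claim follows from (3). □

*Proof of part 2.* Let $\psi_\theta(x)$ be the regret at $x$ of the policy with parameter $\theta$ and the fixed tie-breaking order. Write $R(\theta)=\mathbb P\psi_\theta$, where $\mathbb P$ is the law of $x$. Almost surely, this policy differs from the optimal one exactly when $\psi_\theta(x)>0$. For every $u>0$,

$$\mathbb P(\psi_\theta>0)\le\mathbb P(\Delta(\mu(x))\le u)+R(\theta)/u.$$

Optimizing over $u$ gives $\mathbb P(\psi_\theta>0)\lesssim R(\theta)^{\alpha/(1+\alpha)}$.

Let $\hat\theta$ be the empirical minimizer. By Theorem 3, there is $\theta^\circ$ with $R(\theta^\circ)\lesssim m^{-r/(k-a)}$. Put $V=m\log n$.

Given the contexts, the class induces at most $(Cn)^m$ vectors of decisions, by the count in Appendix A.7. The noise terms $c_i-\mu(x_i)$ are independent, centered and bounded. Apply Hoeffding's inequality to each vector of decisions, relative to the optimal decisions, and take a union bound. With probability at least $1-1/n$,

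$$\mathbb P_n\psi_{\hat\theta}\le\mathbb P_n\psi_{\theta^\circ}+C\sqrt{V/n}\,\Big(\sqrt{\mathbb P_n(\psi_{\hat\theta}>0)}+\sqrt{\mathbb P_n(\psi_{\theta^\circ}>0)}\Big).$$

Apply both inequalities in (4) to the sets $\{\psi_\theta>u\}$. With probability at least $1-2/n$,

$$R(\hat\theta)\le4R(\theta^\circ)+C\frac Vn+C\sqrt{\frac Vn}\,\max\{R(\hat\theta),R(\theta^\circ)\}^{\alpha/(2+2\alpha)}.$$

Solving this inequality gives

$$R(\hat\theta)\lesssim m^{-r/(k-a)}+\Big(\frac{m\log n}{n}\Big)^{(1+\alpha)/(2+\alpha)}.$$

Since $s\le1$, we have $a=s\alpha$. The stated choice of $m$ then gives $m\log n/n\asymp(\log n/n)^{s(2+\alpha)/(2s+k)}$. Both terms are therefore of order $(\log n/n)^{r/(2s+k)}$, and the exceptional event contributes $O(1/n)$. □
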